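# Interval Bids and the Communication Cost of Uniform-Price Auction Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information is needed to find a $(1-\varepsilon)$-optimal price in a forward uniform-price multi-unit auction with interval bids and at least $k\ge2$ winners. The bids are divided among brokers, who post messages in $r$ simultaneous rounds. Local computation is free. For fixed $r$, and up to polylogarithmic factors, the number of bits per broker is $1/\varepsilon^2+k/\varepsilon$ for one round, $1/\varepsilon+\min\{(k/\varepsilon)^{2/3},\sqrt k/\varepsilon\}$ for two rounds, and $1/\varepsilon+(k/\varepsilon^2)^{1/r}$ for $r\ge3$ rounds. The lower bounds are unconditional and hold for randomized protocols with $r+2$ brokers. The matching protocols are deterministic.

Clearing reduces to a nested family of cardinality constrained interval subset sum instances. One such instance costs only $1/\varepsilon+k^{1/r}$ bits, so the family can be polynomially more expensive than its members. The one-round bound is also the optimal memory for finding the price in one pass over the bids.

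## 1 Introduction

Kothari, Suri and Zhou [13] introduced the *interval subset sum problem* (ISSP) and its cardinality constrained version (kISSP) in order to clear uniform-price auctions. Their algorithm solves one instance for each candidate price, using a dynamic program with $O(k_{\max}/\varepsilon)$ table entries per bid. They close with two directions for improvement: reducing the space, and saving time by exploiting the similarity of the instances at different prices.

We study how far the tables can be compressed, and how much can be shared between prices, when the resource is information. Let $k$ be the minimum number of winners. The following bounds on the bits per broker are tight up to polylogarithmic factors, for each fixed number $r$ of simultaneous rounds and at least $r+2$ brokers.

| Rounds | Value of one kISSP instance | Clearing price |
|---|---|---|
| $r=1$ | $1/\varepsilon+k$ | $1/\varepsilon^2+k/\varepsilon$ |
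| $r=2$ | $1/\varepsilon+\sqrt k$ | $1/\varepsilon+\min\{(k/\varepsilon)^{2/3},\ \sqrt k/\varepsilon\}$ |
| $r\ge3$ | $1/\varepsilon+k^{1/r}$ | $1/\varepsilon+(k/\varepsilon^2)^{1/r}$ |

With one round essentially nothing can be shared: clearing costs as much as $1/\varepsilon$ separate instances. Interaction removes this overhead gradually. For example, when $k=1/\varepsilon$, clearing costs $\varepsilon^{-2}$, $\varepsilon^{-4/3}$ and $\varepsilon^{-1}$ in one, two and three rounds. For every fixed $r$, a polynomial overhead remains at $k=\varepsilon^{-r}$.

### 1.1 Motivations

In a share offering, bids are typically collected by several underwriters, and the issuer may need a minimum number of shareholders. If bids are divisible and the number of winners is unconstrained, a rounded demand curve from each underwriter suffices to set the price. Minimum quantities and a minimum number of winners make that report inadequate. Our results say how long its replacement must be.

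There is also a reason to seek unconditional bounds. Approximating subset sum is subquadratically equivalent to min-plus convolution [5], which was taken as evidence that time $O(n/\varepsilon)$ is essentially optimal. The recent algorithm of Alman and Vassilevska Williams [1] refutes the hypothesis behind that evidence. Our bounds concern communication and memory, and need no hypothesis.

### 1.2 Related Work

Diao, Liu and Dai [8] reduced the space for ISSP to $O(n+1/\varepsilon)$, with repeated access to the input. Kellerer et al. [12] showed that $O(\varepsilon^{-1}\log(1/\varepsilon))$ large items suffice to approximate subset sum, and the kernel in Section 4.2 adapts their reduction. We know of no earlier communication or memory lower bound for the clearing problem of [13].

Nisan and Segal [16] studied the communication needed to maximize welfare, including for identical goods. Simultaneous rounds were introduced for auctions by Dobzinski, Nisan and Oren [9]; see also [2, 3]. Those three papers concern welfare with different goods.

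The term $k^{1/r}$ is familiar from selection [15]. Lower bounds of that form come from tree pointer jumping [6, 10], and our analysis of it follows the style of Nisan and Wigderson [17]. The work closest to our construction is that of Guha and McGregor [10] and Assadi, Karpov and Zhang [4], who embed recursive hard instances in low-dimensional optimization problems. Our new ingredient is a way to hide the critical *price* for two rounds, which produces the exponents in the last column of the table. The protocols use dyadic decompositions and relative-error quantiles, as in [7]. Their new ingredients are a summary of size $\tilde O(1/\varepsilon)$ that serves all prices and cardinalities, and a search that meets the lower bound exactly in its dependence on $r$.

Section 2 defines the model. Section 3 proves the lower bounds and Section 4 gives the matching protocols. Section 5 has applications, and Section 6 concludes.

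## 2 Definitions and Preliminaries

A seller has $T$ units. Bid $i$ consists of a positive integer price and an integer interval $[a_i,b_i]$ with $1\le a_i\le b_i\le T$. It is a *point bid* if $a_i=b_i$. A bid is *available* at price $p$ if its own price is at least $p$. A set $S$ of available bids is *admissible* if $k\le|S|\le k_{\max}$. Write $a(S)=\sum_{i\in S}a_i$ and $b(S)=\sum_{i\in S}b_i$.

The set $S$ can receive any integer total in $[a(S),b(S)]$. So, as in [8], the value of the kISSP instance at price $p$ is

$$V(p)=\max\{\min(T,b(S)) : S\text{ admissible},\ a(S)\le T\},$$

or $0$ if there is no such set.

**Clearing:** Find a price $p$ with $pV(p)\ge(1-\varepsilon)\max_{p'}p'V(p')$.

The parameters $T,k,k_{\max},\varepsilon$ are public, and each bid is known to one broker. In each of $r$ rounds, all brokers simultaneously post messages on a public board. The answer must be determined by the board. The *cost* is the largest number of bits posted by a broker. A randomized protocol may use public coins and must succeed with probability $2/3$.

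Throughout, $r$ is a constant and $1/\varepsilon$ is a sufficiently large integer. Let $N$ be a public bound on $T$, $k$, $1/\varepsilon$, the prices, and the numbers of bids and brokers. The notations $\tilde O$ and $\tilde\Theta$ hide factors $(\log N)^{O(r)}$. All our hard instances have $N$ polynomial in $k/\varepsilon$. We write $[m]=\{1,\dots,m\}$ and $y_+=\max(y,0)$.

### 2.1 Two Structural Properties

**Fact 1.** *The sum of the $c\ge1$ smallest members of a finite multiset $\mathcal Y$ of reals equals*
$$\sup_\tau\Big(c\tau-\sum_{y\in\mathcal Y}(\tau-y)_+\Big).$$
*The supremum is attained at the $c$-th smallest member, and is infinite if $|\mathcal Y|<c$.*

Indeed, the function is concave, and its slope is $c$ minus the number of members below $\tau$.

Suppose the bids are partitioned into groups. A *count vector* $\mathbf c$ says how many available bids to take from each group. It is admissible if it describes an admissible set. Let $A(\mathbf c)$ be the least $a(S)$, and $B(\mathbf c)$ the greatest $b(S)$, over the sets it describes.

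**Lemma 1 (Exchange).** *Suppose $a_i\le b_j+\varepsilon T$ for all $i,j$ in a common group. If $\mathbf c$ is admissible at $p$ and $A(\mathbf c)\le T$, then $V(p)\ge\min(B(\mathbf c),(1-\varepsilon)T)$.*

*Proof.* Move from a set attaining $A(\mathbf c)$ to one attaining $B(\mathbf c)$ by single exchanges within groups. If $a(\cdot)$ never exceeds $T$, use the last set. Otherwise let $S'$ be the first set with $a(S')>T$, and let $S$ be its predecessor. Then $a(S)\le T$ and $b(S)\ge a(S')-\varepsilon T>(1-\varepsilon)T$. ∎

## 3 Lower Bounds for Auction Clearing

In this section $2\le k\le k_{\max}$ and all bids are point bids. Put $L=\lfloor1/(1000\varepsilon)\rfloor$. For $\ell\in[L+1]$, *level* $\ell$ is the price $p_\ell=1/\varepsilon-2\ell$. Then
$$1-3\varepsilon\le p_{\ell+1}/p_\ell\le1-2\varepsilon,\qquad p_{L+1}\ge0.99\,p_1.$$
All bids use these prices, so we may assume that a protocol outputs a level.

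### 3.1 Two Simpler Bounds

**Lemma 2.** *With two brokers, clearing costs $\Omega(1/\varepsilon^2)$ in one round and $\Omega(1/\varepsilon)$ in any number of rounds.*

*Proof.* Let $T=10k/\varepsilon^2$ and $G=8\varepsilon T$. There are $k-2$ bids for one unit each at level 1. All other bids will be for about $0.4T$ (Alice's) or $0.6T$ (Bob's). A winning set therefore consists of the unit bids and exactly two others. Two of Bob's bids exceed $T$, and a winning set with two of Alice's sells at most $0.85T$.

For the first bound, Alice has bits $\alpha[\ell,x]$ for $\ell,x\in[L]$, and Bob has an index $(\ell^*,x^*)$. Set $\alpha[L+1,x]=0$. At every level $\ell$ and for every $x$, Alice bids for $0.4T+xG-2\ell+\alpha[\ell,x]$ units. Bob has one bid, at level $\ell^*$, for $0.6T-x^*G+2\ell^*-(k-2)$ units. With the unit bids, a mixed pair totals
$$T+(x-x^*)G+2(\ell^*-\ell)+\alpha[\ell,x].$$
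This exceeds $T$ if $x>x^*$, and is at most $(1-7\varepsilon)T$ if $x<x^*$.

If $\alpha[\ell^*,x^*]=0$, level $\ell^*$ sells all $T$ units and is the only correct answer. Otherwise it earns at most $(1-7\varepsilon)p_{\ell^*}T$, while the next level earns at least $(1-4\varepsilon)p_{\ell^*}T$, so it is incorrect. Thus Alice's message lets Bob recover any one of her $L^2$ bits, which requires $\Omega(L^2)$ bits [14].

For the second bound, each broker has a subset of $[L]$. For every $x$ in their respective sets, Alice bids for $0.4T+xG$ and Bob for $0.6T-xG-(k-2)$ at level 1. Both also place the bid with $x=0$ at level 2, so level 2 sells $T$ units. Level 1 sells $T$ units if the sets intersect, and at most $(1-8\varepsilon)T$ otherwise. The output decides set disjointness, which requires $\Omega(L)$ bits [11]. ∎

### 3.2 A Pointer Game with a Hidden Target

Take $WJ$ trees of depth $r$, indexed by $(w,j)\in[W]\times[J]$. We call $w$ the *window* of the tree. A node of depth $t-1$ has $f_t$ children. Each internal node is labeled with one of its children, and each leaf with a bit. Following the labels from the root gives the *path* of the tree, and the bit at its end is the tree's *value*.

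There are also a position $\xi\in[m]$, a window $w^*$, and a table $\theta:[W]\times[m]\to[J]$. These, the table entries and all labels are independent and uniform. The *target* is the tree $(w^*,j^*)$, where $j^*=\theta[w^*,\xi]$. There are $r+2$ players:

- The *keeper* knows only $\theta$.
- Player $t$, for $0\le t\le r$, knows $\xi$ and all labels at depth $t$.
- Player 0 also knows $w^*$.

After $r$ simultaneous rounds, a referee is shown the board and the index of the target, and must guess its value. Informally, the keeper cannot identify the target before round 2, so the others cannot use its identity before round 3.

**Lemma 3.** *Success with probability $2/3$ requires cost $\Omega(s)$, where*
$$s=\min\{Wm,\ WJf_1,\ Jf_2,\ f_3,\dots,f_r\}$$
*and terms with a subscript above $r$ are omitted.*

*Proof.* By averaging, assume the protocol is deterministic. Let it post $C$ bits in total, and put $\delta=\sqrt{C/s}$. Call a variable *$\delta$-uniform given $Z$* if its conditional distribution has expected total variation distance at most $\delta$ from uniform. Dropping part of $Z$ preserves this property.

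We use two standard facts.

- Suppose at least $s$ variables are independent and uniform given $\Gamma$, and $M$ has at most $C$ bits. Then their distances from uniform given $(\Gamma,M)$ average at most $\delta$. This follows from superadditivity of mutual information and Pinsker's inequality.
- Given $\xi$, the players' inputs are independent. They remain so under any conjunction of conditions on single inputs, such as fixing messages, the target, or part of a path.

Let $\Pi_t$ be the board after round $t$, and let $v_t$ be the depth-$t$ node on the target's path. We claim that the label of $v_t$ is $(t+1)\delta$-uniform given $(\xi,v_t,\Pi_t)$.

For $t=1$, the node $v_1$ is uniform among $WJf_1$ nodes and independent of player 1's input. Its label is therefore $\delta$-uniform given $\xi$, $v_1$ and player 1's first message. The other first messages reveal nothing further about that input.

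For $t\ge2$, we first find a condition $\Gamma$ that specifies a set $U$ of at least $s$ nodes, such that $v_t$ is $t\delta$-uniform on $U$ given $(\Gamma,\Pi_{t-1})$. For $t\ge3$, take $\Gamma=(\xi,v_{t-1})$, let $U$ be the children of $v_{t-1}$, and use induction.

For $t=2$, let $u_j$ be the depth-1 node on the path of tree $(w^*,j)$. Take $\Gamma=(\xi,w^*,u_1,\dots,u_J)$, and let $U$ be the $Jf_2$ children of these nodes. The pair $(w^*,\xi)$ is uniform and independent of the keeper's input, so $j^*$ is $\delta$-uniform given $(\Gamma,\Pi_1)$. By the argument for $t=1$, the label of $u_j$ is $\delta$-uniform given $(\Gamma,\Pi_1)$, on average over $j$. The table and these labels are conditionally independent. Hence $v_2$ is $2\delta$-uniform on $U$.

Now let $M$ consist of $\Pi_{t-1}$ and player $t$'s message in round $t$. Given $\Gamma$, the labels on $U$ are independent and uniform, so their distances from uniform given $(\Gamma,M)$ average at most $\delta$. Given $(\Gamma,\Pi_{t-1})$, player $t$'s input is independent of $v_t$ and of the other messages in round $t$. Replacing a uniform node of $U$ by $v_t$ therefore adds at most $t\delta$. This proves the claim.

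The referee succeeds with probability at most $1/2+(r+1)\delta$, so $C\ge s/(36(r+1)^2)$. ∎

### 3.3 From Pointers to Bids

We first encode a single tree. Put $K=20^rf_1\cdots f_r$, $k_0=(r+1)K$ and $X=4K^2$.

**Lemma 4.** *Each player $t$ can turn its labels in a tree into at most $2K$ reals in $[0,X-1]$, so that the $k_0$ smallest of all these reals sum to $F_0$ plus the value of the tree. Here $F_0>0$ does not depend on the labels.*

*Proof.* Let $\Delta_r=1$ and $\Delta_{t-1}=5f_t\Delta_t$. Give the root the coordinate $0$. If $v$ has depth $t-1$ and coordinate $c_v$, give its $i$-th child the coordinate $c_v+i\Delta_t$. Nodes of depth $t$ are at least $\Delta_t$ apart, and each is within $\Delta_t/4$ of all its descendants.

Let $\kappa_t=4^{r-t}$ for $t\le r$, and $\kappa_{r+1}=0$. For a node $v$ of depth $t<r$ with label $v'$, put
$$q_v(\tau)=\kappa_t(\tau-c_v)^2-\kappa_{t+1}(\tau-c_{v'})^2.$$
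For a leaf, let $q_v(\tau)$ be $(\tau-c_v)^2$ plus its bit. Player $t$ knows the function
$$g_t(\tau)=\min_{v\text{ of depth }t}q_v(\tau)-(\kappa_t-\kappa_{t+1})\tau^2.$$
If we choose the path node in each minimum, the sum over $t$ telescopes to the value of the tree. So $\sum_tg_t$ never exceeds that value.

Equality holds at the coordinate $\tau^*\in(0,\Delta_0)$ of the path's leaf. To see this, consider a depth $t<r$. The path node has $q_v(\tau^*)\le\kappa_t\Delta_t^2/16$. Any other node is at a distance $d\ge3\Delta_t/4$ from $\tau^*$, and its chosen child is at distance at most $4d/3$. For such a node,
$$q_v(\tau^*)\ge\tfrac59\kappa_td^2\ge\tfrac5{16}\kappa_t\Delta_t^2.$$
At depth $r$, the path's leaf gives at most $1$ and every other leaf gives at least $1$.

The function $g_t$ is a minimum of linear functions with integer slopes of absolute value at most $K/2$, and $|g_t(0)|\le K^2$. Hence on $[0,\Delta_0]$ we can write
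$$g_t(\tau)-K\tau=g_t(0)-\sum_y(\tau-y)_+,$$
using at most $2K$ numbers $y\in[0,\Delta_0]$, at least one of which is zero. Replace one zero by $g_t(0)-K^2$. The constant term becomes $K^2$. Summing over the players gives, on $[0,\Delta_0]$,
$$k_0\tau-\sum_{\text{all }y}(\tau-y)_+=\sum_tg_t(\tau)-(r+1)K^2.$$
The left side is concave on the whole line, so its local maximum at $\tau^*$ is global. By Fact 1, the $k_0$ smallest numbers sum to the tree's value minus $(r+1)K^2$. Finally, add $2K^2$ to every number. ∎

**Lemma 5.** *If $WJ\le L$ and $k=1+m+k_0$, then a clearing protocol for $r+2$ brokers solves the pointer game with the same rounds and cost.*

*Proof.* Identify the trees, in lexicographic order, with levels $1,\dots,WJ$. Let $\ell^*$ be the level of the target. Put $Y=4Jk_0X$, $O_w=(W-w)(m+2)Y$ and $\theta[w,0]=0$. The players introduce real numbers as follows. A number stays available at all later levels.

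1. At the first level of window $w$, the keeper introduces
$$y_{w,i}=O_w+iY+(\theta[w,i]-\theta[w,i-1])k_0X\qquad(i\in[m]).$$
2. At the same level, player 0 introduces $m-\xi$ copies of $O_w$.
3. At level $(w,j)$, players $0,\dots,r$ introduce the numbers of Lemma 4 for that tree, each increased by $O_w+\xi Y+Y/2-jX$.
4. At level 1, player 0 introduces the negative number $-\varphi$, where
$$\varphi=(k-1)O_{w^*}+Y\xi(\xi+1)/2+k_0(\xi Y+Y/2)+F_0.$$
5. At level $WJ+1$, player 0 introduces $k$ zeros.

Each $y_{w,i}$ is within $Y/4$ of $O_w+iY$. The numbers from step 3 for window $w$ lie in $O_w+\xi Y+[Y/4,Y/2)$. Those of each tree lie at least $1$ below those of the preceding tree. The numbers of earlier windows are larger than all those of window $w$.

At level $\ell^*$, the $k$ smallest numbers are therefore $-\varphi$, the $m-\xi$ copies of $O_{w^*}$, the numbers $y_{w^*,1},\dots,y_{w^*,\xi}$, and the $k_0$ smallest numbers of the target. Their sum is
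$$(\theta[w^*,\xi]-j^*)k_0X+\text{value of the target}=\text{value of the target}.$$
At earlier levels the target's numbers are missing, and every replacement is larger by at least $1$. So there, any $k$ available numbers sum to at least $1$.

Turn each number $y$ into a point bid for $Q+\lfloor ky\rfloor$ units at its level, and let $T=kQ$. A set of $k$ bids fits if its numbers sum to at most $0$, and does not fit if they sum to at least $1$. Take the public integer $Q$ polynomial in $k/\varepsilon$, and large enough that every bid is for between $1$ and $T$ units, any $k$ bids total at least $(1-\varepsilon/2)T$, and any $k+1$ bids exceed $T$.

If the target's value is $0$, then $\ell^*$ is the first level with positive revenue. It is the only correct answer, because $1-2\varepsilon<(1-\varepsilon)(1-\varepsilon/2)$. If the value is $1$, level $\ell^*$ earns nothing and level $WJ+1$ earns a positive amount. So the referee only has to check whether the output is $\ell^*$. ∎

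It remains to choose the parameters.

**Theorem 1.** *Fix $r$ and let $2\le k\le k_{\max}$. Every randomized $r$-round clearing protocol for $r+2$ brokers has cost $\Omega(C_r)$, even for point bids, where*
$$C_r=\begin{cases}1/\varepsilon^2+k/\varepsilon,&r=1,\\ 1/\varepsilon+\min\{(k/\varepsilon)^{2/3},\sqrt k/\varepsilon\},&r=2,\\ 1/\varepsilon+(k/\varepsilon^2)^{1/r},&r\ge3.\end{cases}$$

*Proof.* Lemma 2 gives the first term in each case. That term dominates, up to a constant, if $k$ is bounded or lies outside the ranges below. Otherwise use these parameters.

| Range | $s$ | $W$ | $J$ | Fan-outs |
|---|---|---|---|---|
| $r=1$ | $kL$ | $L$ | $1$ | $f_1=k$ |
| $r=2$, $\sqrt L\le k\le L^2$ | $(kL)^{2/3}$ | $s/k$ | $\sqrt s$ | $f_1=s/L$, $f_2=\sqrt s$ |
| $r=2$, $k\ge L^2$; or $r\ge3$, $k\ge L^{r-2}$ | $(kL^2)^{1/r}$ | $1$ | $L$ | $f_1=f_2=s/L$; $f_t=s$ for $t\ge3$ |

In each row, all entries are at least $1$, $WJ=L$, and $f_1\cdots f_r=k$. Moreover, each of $Wk$, $WJf_1$, $Jf_2$, $f_3,\dots,f_r$ is at least $s$.

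Round $W$ and $J$ down, and replace $f_t$ by $\max(1,\lfloor cf_t\rfloor)$ for a small constant $c=c(r)$. For large $k$ this gives $k_0\le k/3$, so $m=k-1-k_0\ge k/2$. Lemmas 3 and 5 now give cost $\Omega(s)$. ∎

## 4 Matching Protocols

We now allow interval bids and any number of brokers. It suffices to achieve the ratio $1-O(\varepsilon)$. In this section the levels are the prices $p_\ell=(1+\varepsilon)^{L-1-\ell}$ for $0\le\ell<L$, where $L=\Theta(\varepsilon^{-1}\log N)$ is a power of two with $p_0\ge N$. Restricting to these prices loses at most a factor $1+\varepsilon$. Write $V_\ell=V(p_\ell)$.

### 4.1 One Summary for All Prices

**Lemma 6.** *Suppose each bid in a given collection carries an integer in $[0,M)$. One round of cost $\tilde O(M)$ determines, for every level and every $c$ up to the number of available bids, the sum of the $c$ smallest available integers within additive error $2c$. The same holds for the $c$ largest.*

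*Proof.* For a dyadic interval $I=[y-2^e,y)$, let $n_I(\ell)$ count a broker's available integers $v\in I$, and let $\sigma_I(\ell)$ be the sum of $y-v$ over them. Both are nondecreasing in $\ell$. The broker posts the first level at which each reaches each power of $1+2^{-e}$, starting from $1$. This costs $\tilde O(2^e)$ per interval and $\tilde O(M)$ in all. It yields overestimates within a factor $1+2^{-e}$.

For an integer $\tau\in[0,M)$, split $[0,\tau)$ into dyadic intervals of strictly decreasing lengths. Interval $I$ contributes $(\tau-y)n_I+\sigma_I$ to $\sum_v(\tau-v)_+$. Every $v\in I$ has $\tau-v\le2^{e+1}$. Thus we overestimate this sum by at most $2$ for each available integer below $\tau$.

Use these estimates in Fact 1. The maximum does not increase, and at the $c$-th smallest integer the expression drops by at most $2c$. For the largest integers, replace $v$ by $M-1-v$. ∎

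For arbitrary values in $[1,N]$, the same sums can be estimated with relative error $\varepsilon$ at cost $\tilde O(1/\varepsilon)$. Split the values into ranges $[2^i,2^{i+1})$ and post the exact count in each range at each level. Then apply Lemma 6 in each range, on a grid with $O(1/\varepsilon)$ points. We call this the *relative form* of the lemma. Since the error bounds are known, estimates can be made one-sided.

**Lemma 7.** *One round of cost $\tilde O(1/\varepsilon)$ determines numbers $D_\ell\le V_\ell$ such that $D_\ell\ge(1-\varepsilon)\min(T,b(S))$ whenever $S$ is admissible at level $\ell$ and $a(S)\le(1-\varepsilon)T$.*

*Proof.* The interval $[a_i,b_i+\varepsilon T]$ contains a positive multiple $2^eo\,\varepsilon T$ of $\varepsilon T$, where $o$ is odd. Choose one with $e$ largest, and put bid $i$ in group $(e,o)$. These groups satisfy the hypothesis of Lemma 1. By the choice of $e$, both $a_i$ and $b_i$ lie strictly between $2^e(o-1)\varepsilon T$ and $2^e(o+1)\varepsilon T$.

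There are $O(\log(1/\varepsilon))$ groups with $o=1$. Apply the relative form of Lemma 6 to their left endpoints and to their right endpoints.

In a group with $o\ge3$, Lemma 6 on a grid of $O(1+1/(\varepsilon o))$ points gives relative error $\varepsilon$. A set with $a(S)\le T$ contains at most $1/(\varepsilon(o-1))$ bids of this group, so we only consider counts up to that number. Each broker posts the levels of that many of its earliest bids in the group, which determines the available counts exactly. Summed over $e$ and $o$, the cost is $\tilde O(1/\varepsilon)$.

For each level and each admissible count vector under consideration, the board now gives estimates with
$$A\le\tilde A\le(1+\varepsilon)A,\qquad(1-\varepsilon)B\le\tilde B\le B.$$
Let $D_\ell$ be the maximum of $\min(\tilde B,(1-\varepsilon)T)$ over the vectors with $\tilde A\le T$, or $0$ if there are none. Lemma 1 gives $D_\ell\le V_\ell$. The count vector of $S$ gives the other inequality. ∎

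Every protocol below posts this summary in round 1. Call an admissible set *high* if $a(S)>(1-\varepsilon)T$. Call a level *tight* if it has a high set with $a(S)\le T$. All levels after a tight level are tight. At a tight level $V_\ell>(1-\varepsilon)T$, and at any other level $D_\ell\ge(1-\varepsilon)V_\ell$.

### 4.2 Testing a Level

Put
$$R=\max_\ell p_\ell D_\ell,\qquad\gamma_\ell=1-\frac R{(1-\varepsilon)p_\ell T}.$$
For each $\gamma\in\{4\varepsilon,8\varepsilon,\dots\}$ with $\gamma\le1$, the *band* of $\gamma$ consists of the levels with $\gamma\le\gamma_\ell<2\gamma$. These levels are consecutive, and there are $O(\gamma L)$ of them. For $\gamma\le1/4$ this is because their prices differ by a factor at most $1+2\gamma$, and for larger $\gamma$ it is trivial.

It suffices to find the first tight level of each band. If some band has one, output the earliest such level $\ell$. It earns more than $(1-\varepsilon)p_\ell T>R$. Otherwise output a level attaining $R$. To check this, consider the best level. If it is tight and in a band, our output is a tight level with at least the same price. If it is not tight, or is in no band, then $R$ is at least $1-5\varepsilon$ times its revenue.

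We treat all values of $\gamma$ in parallel, so fix one. By Lemma 7, an admissible set at a band level is either high or has $a(S)\le(1-\gamma)T$. Put $u=\gamma T/2$. We obtain the following.

**Gap property.** At a band level, if $S$ is high and $S'$ is admissible with $a(S')\ge a(S)-u$, then $S'$ is high.

The right endpoints play no further role, and we call $a_i$ the *size* of bid $i$. A bid is *small* if its size is at most $u$, and *large* otherwise. At most $H=\lfloor2/\gamma\rfloor$ large bids fit in $T$. The *kernel* of a level consists of the $\lfloor H/j\rfloor$ smallest available bids with size in $(ju,(j+1)u]$, for each $j\ge1$. It can be determined at cost $\tilde O(H)$, by having each broker post its own kernel.

Let $F_\ell(c)$ be the total size of the $c$ smallest available small bids. It is $0$ for $c\le0$, and $\infty$ if there are too few. For $0\le h\le\min(H,k_{\max})$, let $E_\ell(h)$ be the least $a(P)\le T$ over sets $P$ of $h$ available large bids with
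$$(1-\varepsilon)T<a(P)+F_\ell(k-h)<\infty.\tag{1}$$
If there is no such set, let $E_\ell(h)=\infty$.

**Lemma 8.** *Within the band:*

1. *Level $\ell$ is tight if and only if $E_\ell(h)+F_\ell(k-h)\le T$ for some $h$.*
2. *A finite $E_\ell(h)$ is attained by a subset of the kernel.*
3. *$E_\ell(h)$ is nonincreasing in $\ell$.*

*Moreover, all the values $E_\ell(h)$ can be determined in round 2 at cost $\tilde O(1/\varepsilon)$.*

*Proof.* Take a high set with $a(S)\le T$. Drop small bids while more than $k$ bids remain, and then exchange small bids for smaller ones. The set stays high by the gap property. This proves one direction of part 1, and the other is immediate.

For part 2, exchange large bids for smaller ones in the same range $(ju,(j+1)u]$. The gap property again applies, and at most $H/j$ bids of that range fit in $T$.

For part 3, take $P$ attaining $E_\ell(h)$, together with its small bids. At a later level, exchange these for the smallest ones then available. The set stays high, so $P$ still satisfies (1).

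Finally, the kernels of all band levels cost $\tilde O(\gamma LH)=\tilde O(1/\varepsilon)$. The relative form of Lemma 6 overestimates $F_\ell$ within a factor $1+\varepsilon$. This suffices to check (1), since a finite total that fails it is at most $(1-\gamma)T$, and $(1+\varepsilon)(1-\gamma)\le1-\varepsilon$. ∎

In particular, the kernel and the $k$ smallest small bids decide whether a band level is tight. This *direct test* costs $\tilde O(k+H)$, and its messages can be posted before the band is known. If $k\le H$, direct tests settle the whole band in round 2 at cost $\tilde O(1/\varepsilon)$. For the rest of this subsection, assume $k>H$.

Add $k$ dummy bids of size $T+1$, always available, to the list of small bids. They serve only for counting and do not alter $E_\ell$ or $F_\ell$. A *key* is a pair (size, identifier), and keys are ordered lexicographically. Define
$$d_\ell(x)=k-\#\{\text{available small bids with key at most }x\}.$$
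A key $x$ is a *$\rho$-marker* at level $\ell$ if $H\le d_\ell(x)\le\rho$. The bottom key, of size $0$, is a $k$-marker everywhere.

A $\rho$-marker allows a *marker test* of cost $\tilde O(\rho)$. Each broker posts its kernel, the number and total size of its small bids up to $x$, and its next $\rho$ small bids. The board can then verify that $x$ is a $\rho$-marker and compute $F_\ell(c)$ for $k-H\le c\le k$.

The number and total size alone already give a useful bound. If $x$ has size $\tau$, put
$$\Lambda_\ell(x)=\min_h\Big(E_\ell(h)+\sum_{i\le x}a_i+(d_\ell(x)-h)\tau\Big),$$
where the sum is over the available small bids with key at most $x$.

**Lemma 9.** *Let $\ell\le\ell'$ be band levels and $x$ any key. If $\Lambda_\ell(x)>T$, then $\ell$ is not tight. If $\Lambda_\ell(x)\le T$, $d_\ell(x)\ge H$ and $d_{\ell'}(x)\le0$, then $\ell'$ is tight.*

*Proof.* The last two terms in $\Lambda_\ell(x)$ add up to $(k-h)\tau-\sum_i(\tau-a_i)_+$, which is at most $F_\ell(k-h)$ by Fact 1. This proves the first statement.

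For the second, let $h$ attain the minimum. Take the $k-d_\ell(x)$ bids counted at $\ell$, and $d_\ell(x)-h$ further bids available at $\ell'$ with keys at most $x$. Their total is at most $T-E_\ell(h)$, so none is a dummy. Now apply parts 1 and 3 of Lemma 8. ∎

**Lemma 10 (Refinement).** *Let $x$ be a $\rho$-marker at level $\ell$, let $\beta\ge1$, and put $\eta=\lceil\rho/\beta\rceil$. One round of cost $\tilde O(\beta)$ determines keys $x^{(j)}\ge x$ for the integers $j\ge H$, nonincreasing in $j$, such that $d_\ell(x^{(j)})\le j+\eta$, and $d_\ell(x^{(j)})\ge j$ unless $x^{(j)}=x$. In particular, $x^{(H)}$ is an $(H+\eta)$-marker.*

*Proof.* Each broker posts its count up to $x$. Among its available small bids above $x$, it posts those of ranks $\lceil(1+1/\beta)^i\rceil$ for $i\ge0$. For every key $y\ge x$, this overestimates the count in $(x,y]$ within a factor $1+1/\beta$. So we get an estimate $\tilde d(y)\le d_\ell(y)$ that is exact at $x$ and has error at most $\eta$ whenever $d_\ell(y)\ge0$.

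Let $x^{(j)}$ be the last key $y\ge x$ with $\tilde d(y)\ge j$. The next key has $d_\ell<j+\eta$, and $d_\ell$ changes by at most $1$ between consecutive keys. If there is no such $y$, then $d_\ell(x)<j$ and we take $x^{(j)}=x$. ∎

### 4.3 Searching a Band

**One round.** Post the direct test for every level and every $\gamma$. The cost is $\tilde O(L(k+1/\varepsilon))$.

**Two rounds, for $k\le L^2$.** Put $k'=\max(k,\sqrt L)$, $s=(k'L)^{2/3}$ and $W=\lceil s/k'\rceil$. Then $s\ge\max(L,k')$ and $W=O(k')$.

In round 1, for every $\gamma\ge1/W$, post direct tests at $W$ evenly spaced levels. This costs $\tilde O(W(k+W))=\tilde O(s)$. For every $\gamma$ with $k>H$, also refine the bottom key at every level with $\beta=s/L$. This gives $(H+\lceil kL/s\rceil)$-markers.

Each band now has $O(L/W)$ undecided levels. For $\gamma\ge1/W$ this follows from the monotonicity of tightness, and otherwise from the size of the band. Test them all in round 2, at cost
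$$\tilde O\big(L+(L/W)\cdot kL/s\big)=\tilde O(s).$$

**Any $r\ge2$.** Put $s=L+(kL^2)^{1/r}$, and fix $\gamma$ with $k>H$. The brokers determine all $E_\ell(h)$ in round 2.

Call a level *refuted* if it precedes the band, or if it is in the band and a test or Lemma 9 shows that it is not tight. We declare exactly the band levels after the last refuted level to be tight. This is correct if all band levels are tight. Otherwise let $z$ be the last band level that is not tight. No later level can be refuted, so it suffices to refute $z$.

For a power of two $\lambda$, a *$\lambda$-block* consists of $\lambda$ consecutive levels starting at a multiple of $\lambda$. Let $z[\lambda]$ be the first level of the $\lambda$-block containing $z$.

A *run* guesses $r$ bits and powers of two
$$L=\lambda_1=\lambda_2\ge\lambda_3\ge\dots\ge\lambda_{r+1}\ge1.$$
We execute all $(\log N)^{O(r)}$ runs in parallel. Define
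$$\rho_1=k,\qquad\eta_t(\mu)=\Big\lceil\frac{\rho_t\lambda_t}{s\mu}\Big\rceil,\qquad\rho_{t+1}=2H+2\eta_t(\lambda_{t+2}).$$
Before round $t$, a run holds a $\lambda_t$-block $Q_t$ and a key for each $\lambda_{t+1}$-block inside it. Initially it holds all levels and the bottom key. In round $t$ it does the following.

1. If $t>1$, evaluate $\Lambda$ for the trial keys produced in round $t-1$ at band levels.
2. If $t=r$, or if $t>1$ and $\rho_t\le4H$, apply the marker test with parameter $\rho_t$ to each band level in $Q_t$, using the key of its block. Then stop.
3. Otherwise, consider each power of two $\mu\le\lambda_{t+1}$ and each $\mu$-block in $Q_t$. At the block's first level, refine its current key $x$ with $\beta=s\mu/\lambda_t\ge1$. Call $x^{(H)}$ the *trial key* of the block and $x^{(2H+\eta_t(\mu))}$ its *spare key*.

These messages depend only on earlier rounds. Afterwards, if $\lambda_{t+1}=\lambda_t$, the run keeps $Q_{t+1}=Q_t$. Otherwise it takes the last $2\lambda_{t+1}$-block in $Q_t$ whose first level is refuted, and lets $Q_{t+1}$ be the half named by the $t$-th guessed bit. It stops if there is no such block. The new keys are the spare keys for $\mu=\lambda_{t+2}$.

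**Claim.** *Some run refutes $z$, and every run costs $\tilde O(s)$.*

*Proof.* We choose the guesses to maintain the following invariant: $Q_t$ contains $z$, and the key of the $\lambda_{t+1}$-block containing $z$ is a $\rho_t$-marker at all levels from $z[\lambda_{t+1}]$ to $z$. The invariant holds initially, and it guarantees that step 2 refutes $z$.

Suppose round $t$ executes step 3. Let $\mu\le\lambda_{t+1}$ be the largest power of two such that $z[\mu]$ is in the band and the trial key of its $\mu$-block has $\Lambda\le T$. If there is none, the trial key for $\mu=1$ refutes $z$ in the next round. Otherwise guess $\lambda_{t+2}=\mu$.

If $\mu<\lambda_{t+1}$, then $z[2\mu]$ is refuted by the end of round $t+1$. It is the last refuted multiple of $2\mu$, so the right bit makes $Q_{t+2}$ contain $z$. If $\mu=\lambda_{t+1}$, then $Q_{t+2}=Q_{t+1}$. Since $Q_2=Q_1$, this maintains the first part of the invariant.

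For the second part, write $\eta=\eta_t(\mu)$ and consider the spare key of the $\mu$-block containing $z$. It has $d\le\rho_{t+1}$ at $z[\mu]$, and hence at later levels. If it equals the old key, it has $d\ge H$ up to level $z$ by the invariant.

Otherwise it has $d\ge2H+\eta$ at $z[\mu]$. The trial key has $H\le d\le H+\eta$ at $z[\mu]$, and has $d>0$ at $z$ by Lemma 9. So fewer than $H+\eta$ small bids up to the trial key become available between these levels. The spare key is at most the trial key, so it keeps $d\ge H$ up to level $z$. The invariant follows.

Step 1 involves at most $2L$ keys, and step 3 costs $\tilde O(s)$ for each $\mu$. If $\rho_t\le4H$, step 2 costs $\tilde O(\gamma LH)=\tilde O(L)$.

Otherwise step 2 occurs at $t=r$, and $\rho_2,\dots,\rho_r>4H$. Then $\eta_t(\lambda_{t+2})>H\ge2$ for all $t<r$, so $\rho_{t+1}\le8\rho_t\lambda_t/(s\lambda_{t+2})$. Equivalently,
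$$\rho_{t+1}\lambda_{t+1}\lambda_{t+2}\le\frac8s\,\rho_t\lambda_t\lambda_{t+1}.$$
This product starts at $kL^2\le s^r$. Hence $\rho_r\lambda_r\le8^{r-1}s$, which bounds the cost of the final tests. ∎

For $r=2$ we use the cheaper of the two searches. Together, the three protocols prove the main result of this section.

**Theorem 2.** *For fixed $r$, interval bids and any number of brokers, there is a deterministic $r$-round clearing protocol of cost $\tilde O(C_r)$, with $C_r$ as in Theorem 1.*

## 5 Applications

We first establish the cost of a single instance, which is the baseline for our comparison.

**Corollary 1.** *For fixed $r$, $2\le k\le k_{\max}$ and at least $r+2$ brokers, estimating the value of one kISSP instance within a factor $1-\varepsilon$ in $r$ rounds costs $\tilde\Theta(1/\varepsilon+k^{1/r})$.*

*Proof.* For the lower bound $1/\varepsilon$, use level 1 of the disjointness construction in Lemma 2. For $k^{1/r}$, use level 1 of the construction in Lemma 5, with $W=J=1$ and all $f_t=\Theta(k^{1/r})$. Its value is positive exactly when the tree has value $0$.

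For the upper bound, apply Sections 4.1 and 4.2 to the single level. Output $(1-\varepsilon)T$ if it is in a band and tight, and $D_\ell$ otherwise. For each $\gamma$ with $k\le H$, use a direct test. For the others, refine $r-1$ times with $\beta=k^{1/r}$ to obtain an $O(H+k^{1/r})$-marker, and then use a marker test. ∎

Next consider an algorithm that reads each bid once, in arbitrary order, and then outputs a price. This covers any dynamic program that absorbs one bid at a time and does not return to earlier bids.

**Corollary 2.** *For $2\le k\le k_{\max}$, one-pass clearing requires $\Omega(1/\varepsilon^2+k/\varepsilon)$ bits of memory, even with randomization. A deterministic summary of $\tilde O(1/\varepsilon^2+k/\varepsilon)$ bits suffices.*

*Proof.* For the first term, stream Alice's bids before Bob's in Lemma 2.

For the second, use the construction of Theorem 1 with $r=1$, and fix $\xi=1$. Since $J=1$, the keeper's bids are public. Player 1 holds $\Theta(kL)$ leaf bits, and player 0 holds an index into them. Stream player 1's bids first. The memory then lets player 0 recover the indexed bit, so it has $\Omega(kL)$ bits [14].

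For the upper bound, maintain the counters behind Lemma 7 exactly. There are $\tilde O(1/\varepsilon)$ of them per level. Also maintain the kernel and the $k$ smallest small bids for every level and every $\gamma$. These determine the one-round message. ∎

Finally, the overhead depends on the supply being a hard limit. Share offerings often allow a small over-allotment, and this removes the overhead.

**Corollary 3.** *Suppose the seller may allocate up to $T/(1-\varepsilon)$ units. For all $k\le k_{\max}$, one round of cost $\tilde O(1/\varepsilon)$ finds a price that earns at least $1-2\varepsilon$ times the optimal revenue for $T$ units.*

*Proof.* Lemma 7 does not use the integrality of the supply, so apply it with supply $T/(1-\varepsilon)$. At every level, $D_\ell$ is then at least $1-\varepsilon$ times the value for supply $T$, and $\min(D_\ell,T)$ units or more can be sold. Output the level maximizing $p_\ell\min(D_\ell,T)$. ∎

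## 6 Concluding Remarks

We determined, up to polylogarithmic factors, the cost of finding an approximately optimal uniform price in any fixed number of simultaneous rounds. The similarity of the kISSP instances at neighboring prices gives essentially no saving in one round. With more rounds it gives the saving described by Theorems 1 and 2.

Our results make no claim about running time, and they concern the price rather than the list of winners. We did not treat procurement auctions, where volume discounts make a supplier's interval change with the price. The multi-round lower bound also relies on the keeper speaking simultaneously with the other brokers. We leave open the optimal memory for several passes over bids stored in a fixed order.
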